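# Explicit Updates, a Sharp Phase Transition and Global Recovery Guarantees of the K-Subspaces Algorithm for Two Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The K-subspaces algorithm (KSS) is the analogue of Lloyd's algorithm for subspace clustering. It is commonly started from random subspaces, but its known recovery guarantees need an initial partition that is already mostly correct. We analyze the unmodified algorithm from a uniformly random start, on $N$ noiseless points from two $r$-dimensional subspaces, with all points reused in every iteration. For equal cluster sizes and $N\gg r^2$, we prove that three iterations exactly recover any two subspaces whose normalized affinity is bounded away from one, with probability tending to one as $r\to\infty$. Under a nondegeneracy condition that also allows unequal sizes, we determine the limiting success probability exactly. It equals $\mathbb P(|\zeta|>N_\ast/N)$, where $\zeta$ is standard normal and $N_\ast\asymp r^{3/2}$ is explicit in the principal angles. On the complementary event, KSS never leaves its random initial partition.

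## I. Introduction

A union of subspaces is a basic model for data that fall into groups, each with its own linear structure. We consider the semi-random model with two components,

$$x_i=U_{z_i}g_i,\qquad i=1,\dots,N. \tag{1}$$

Here $U_1,U_2\in\mathbb R^{D\times r}$ are orthonormal bases of arbitrary subspaces $\mathcal S_1,\mathcal S_2$. The hidden labels $z_i\in\{1,2\}$ are deterministic, and the $g_i$ are independent and uniform on the sphere of radius $\sqrt r$ in $\mathbb R^r$. The goal is to recover the labels and the projections $Q_j=U_jU_j^\top$.

The natural estimator minimizes

$$\sum_{i=1}^N\min_{k\in\{+,-\}}\|x_i-P_kx_i\|^2$$

over pairs of rank-$r$ orthogonal projections. KSS [1], [2] attacks this nonconvex problem by alternating between nearest-subspace assignment and principal component analysis (PCA). Its objective never increases, but this does not identify the partition at which it stops.

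### A. Motivation

**Large data sets.** An iteration of KSS takes time linear in $N$, whereas its provable initialization in [4] compares all pairs of points. A guarantee from a random start removes that quadratic step.

**Components with a common mean.** Global analyses of alternating methods largely concern a single unknown vector, as in [6], [7]. The components in (1) differ only through their covariances, and the update is a spectral projection that need not have an eigengap.

### B. Problem Setup and KSS Updates

Let $P_+^0,P_-^0$ be independent Haar-distributed rank-$r$ projections in $\mathbb R^D$, independent of the data. For $t\ge0$, KSS computes

$$y_i^t=\operatorname{sgn}\big(x_i^\top(P_+^t-P_-^t)x_i\big),\qquad P_k^{t+1}=\operatorname{Top}_r\Big(\sum_{i:\,y_i^t=k}x_ix_i^\top\Big). \tag{2}$$

Here $\operatorname{Top}_r$ projects onto $r$ leading eigenvectors, and a tied point keeps its previous label.

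We say that KSS **succeeds** if $y^2$ is the true partition, up to exchanging the clusters. Then $\{P_+^3,P_-^3\}=\{Q_1,Q_2\}$ almost surely, and the iterates stay there. We say that KSS **freezes** if $y^t=y^0$ for all $t$.

Let $p_1\ge p_2$ be the fractions of points in the two subspaces, and put $\nu=p_1-p_2$. Let $c_l,s_l$ be the cosines and sines of the principal angles $\theta_1,\dots,\theta_r$. All limits are taken as $r\to\infty$. Throughout, for an arbitrarily small fixed $\kappa>0$, we assume

$$p_2\ge\kappa,\qquad \sum_ls_l^2\ge\kappa r,\qquad N/r\to\infty,\qquad N\le r^{1/\kappa}. \tag{A}$$

The second condition keeps the normalized affinity $(r^{-1}\sum_lc_l^2)^{1/2}$ away from one. It implies $D\ge(1+\kappa)r$, and $D$ is otherwise arbitrary. The last condition is used only in union bounds.

### C. Related Works

Lipor, Hong, Tan and Balzano [3] point out the absence of recovery guarantees for KSS. They analyze an ensemble of randomly initialized runs, but only through the initial assignment, before any PCA step.

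The closest result is due to Wang, Liu, So and Balzano [4]. For any number of subspaces with normalized affinity at most $1/2$, they prove exact recovery in $\Theta(\log\log N)$ iterations from a partition near the truth. They obtain that partition by a separate spectral method. Liu, Wang and Balzano [5] study global minimizers of the objective under noise. None of these results determines whether a run of (2) from a random start finds the subspaces.

For symmetric two-component mixtures of Gaussians and of regressions, global convergence of EM was proved in [6], [7]. For Lloyd's algorithm in high dimensions, the works in [8] show that a point's influence on its own centroid can freeze the partition. The same mechanism causes the failure of KSS found here.

### D. Main Contributions

We answer the global convergence question for two high-dimensional subspaces in model (1).

- **Explicit updates.** The first PCA step lands near an explicit one-parameter curve of subspaces. The random start selects two points on this curve with an asymptotically Gaussian separation (Sections II and III).
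- **Sharp phase transition.** Under a nondegeneracy condition, we compute the limiting probabilities of success and of freezing (Theorem 1).
- **Global recovery.** For equal sizes and $N\gg r^2$, KSS succeeds for every pair satisfying (A). The subspaces may intersect or be orthogonal (Theorem 2).

### E. Notations

**Principal planes.** After the first assignment, only the span of the data matters. We embed it isometrically in $\mathbb R^{2r}$, with orthonormal basis $(e_l,f_l)_{l\le r}$. Using principal vectors [9], we take the $l$th column of $U_j$ to be

$$\cos(\theta_l/2)\,e_l+\varsigma_j\sin(\theta_l/2)\,f_l,\qquad \varsigma_1=1,\quad\varsigma_2=-1.$$

Set $S=Q_1+Q_2-I$ and $Z=Q_1-Q_2$. The initialization enters only through $\Delta=P_+^0-P_-^0$ and the matrices $A_j=U_j^\top\Delta U_j$, which are computed in $\mathbb R^D$.

**Asymptotics.** Constants in $\lesssim$ and $\asymp$ may depend on $\kappa$. "With high probability" (w.h.p.) means with probability $1-o(1)$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\ast$. We write $\epsilon=r^{-1/2}$ and $\zeta\sim\mathcal N(0,1)$, and we identify the labels $\pm$ with $\pm1$.

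### F. Organization

Section II gives the explicit updates. Section III studies the random start at the population level, and Section IV contains the finite-sample theorems. Their proofs are in Appendices A, B and C. Appendix D states the published tools (T1)–(T5) that the proofs use.

## II. Explicit Update Expressions and Their Properties

We first compute PCA for an exact mixture of the two subspaces. We then write the first KSS update as a perturbation of it. Define

$$H(v)=S+vZ=(1+v)Q_1+(1-v)Q_2-I,$$

$$P(v)=\operatorname{Top}_rH(v),\qquad h_l(v)=\sqrt{c_l^2+v^2s_l^2}.$$

**Proposition 1 (Curve of Fitted Subspaces).** *Let $|v|<1$, and suppose that all $h_l=h_l(v)$ are positive. Then $H(v)$ has eigenvalues $\pm h_l$, with eigenvectors in the principal planes. Moreover, $U_j^\top P(v)U_j$ is diagonal, with entries*

$$\alpha_{jl}(v)=\frac12+\frac{c_l^2+\varsigma_jvs_l^2}{2h_l},\qquad \alpha_{jl}'(v)=\varsigma_j(1-\varsigma_jv)\frac{c_l^2s_l^2}{2h_l^3}. \tag{3}$$

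*The function $\varsigma_j\alpha_{jl}$ is nondecreasing.*

*Remark.* Suppose $v>v'$. Every vector of $\mathcal S_1$ is then at least as close to the range of $P(v)$ as to that of $P(v')$, and the reverse holds on $\mathcal S_2$. A small difference in cluster composition can therefore sort all points at once.

With $g$ distributed as in (1), define scalars $b_j$ and traceless matrices $R_j$ by

$$\mathbb E\big[\operatorname{sgn}(g^\top A_jg)\,gg^\top\mid\Delta\big]=b_jI+R_j .$$

Thus $b_j$ is the conditional mean of the initial label on $\mathcal S_j$. Put

$$C_k=\frac4N\sum_{i:\,y_i^0=k}x_ix_i^\top,\qquad F_k=C_k-\mathbb E[C_k\mid\Delta],\qquad R=2\sum_jp_jU_jR_jU_j^\top .$$

**Proposition 2 (First Update).** *Let $\beta_k=1+k(p_1b_1+p_2b_2)$ and $\mu=2p_1p_2(b_1-b_2)$. Then*

$$P_k^1=\operatorname{Top}_r\big(H(\nu_k)+E_k\big),\qquad \nu_k=\nu+\frac{k\mu}{\beta_k},\qquad E_k=\frac{kR+F_k}{\beta_k}. \tag{4}$$

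*Remark.* We call $\mu$ the *tilt*. It carries the information about the labels. The term $R$ is a distortion inherited from the initialization, and $F_k$ is sampling error.

## III. Population Level Analysis of the Random Start

We first find the law of the tilt. We then treat subspaces with many nearly orthogonal directions, where $R$ cannot be handled perturbatively.

**Proposition 3 (Gaussian Tilt).** *We have $b_j=O_P(\epsilon)$ and*

$$\mu=\frac{(1-\nu^2)(\sum_ls_l^2)^{1/2}}{\sqrt\pi\,r}\,\xi,\qquad \xi\Rightarrow\mathcal N(0,1). \tag{5}$$

*There is a deterministic $\lambda\asymp Dr^{-3/2}$ such that $\|R_j-\lambda A_j\|=o_P(\epsilon)$. W.h.p., $\|R_j\|+\lambda\|A_j\|\lesssim\epsilon$.*

*Remark.* The initial partition misclassifies a fraction $1/2-o_P(1)$ of the points. The tilt and $\|R\|$ are both of order $r^{-1/2}$. An operator-norm perturbation bound alone therefore cannot give success w.h.p., even with infinite data.

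Let $\Phi(X)$ be the sum of the $r$ largest eigenvalues of $X$. Equivalently, it is the maximum of $\langle X,P\rangle$ over rank-$r$ projections. Define

$$Y=\lambda\sum_jU_jA_jU_j^\top,\qquad \bar\Phi(\tau)=\mathbb E\,\Phi(S+\tau Z+Y).$$

**Proposition 4 (Response Near Orthogonality).** *For any deterministic $\tau$, we have $\Phi(S+\tau Z\pm Y)=\bar\Phi(\tau)+o_P(1)$. Suppose also that at least $\gamma r$ cosines are at most $L_0\epsilon$, for fixed $\gamma,L_0>0$. Then, for every fixed $\delta>0$,*

$$\liminf_{r\to\infty}\ r^{-1/2}\big[\bar\Phi(\delta\epsilon)+\bar\Phi(-\delta\epsilon)-2\bar\Phi(0)\big]>0. \tag{6}$$

*Remark.* The slope of $\Phi$ in the direction $Z$ is $\langle Z,P\rangle$, which measures how much more the fitted subspace overlaps $\mathcal S_1$ than $\mathcal S_2$. By (6), a tilt of order $r^{-1/2}$ changes this quantity by order $r$.

## IV. Finite-Sample Level Analysis

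This section has two parts. The first computes the margin of each point when there is an eigengap, and deduces the phase transition. The second removes the gap assumption for equal cluster sizes.

In the first part, write $h_l=h_l(\nu)$ and $\alpha_{jl}=\alpha_{jl}(\nu)$, and assume

$$\min_lh_l\ge\kappa,\qquad \sum_lc_l^2s_l^2\ge\kappa r. \tag{G}$$

The first condition holds if $\nu\ge\kappa$ or if all $c_l\ge\kappa$. Define

$$B=\sum_l\frac{c_l^2s_l^2}{h_l^3},\qquad J_j=\sum_{l,m}\frac{\alpha_{jl}(1-\alpha_{jm})}{h_l+h_m},\qquad N_j=\frac{8\sqrt\pi\,rJ_j}{(1-\nu^2)(1-\varsigma_j\nu)B(\sum_ls_l^2)^{1/2}}.$$

**Proposition 5 (Margin After One Update).** *Under (A) and (G), uniformly over the points with $z_i=j$,*

$$x_i^\top(P_+^1-P_-^1)x_i=\varsigma_j(1-\varsigma_j\nu)B\mu+\frac{8J_j}{N}\,y_i^0+o_P\Big(\sqrt r+\frac{r^2}N\Big). \tag{7}$$

*Remark.* The first term has order $\sqrt r$ and depends on the true label. The second has order $r^2/N$ and depends on the current label: each point pulls its own fitted subspace toward itself.

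**Theorem 1 (Sharp Phase Transition).** *Assume (A) and (G), and set $N_\ast=N_1$. Then $N_\ast\asymp r^{3/2}$, and*

$$\mathbb P(\text{KSS succeeds})=\mathbb P\big(|\zeta|>N_\ast/N\big)+o(1),$$

$$\mathbb P(\text{KSS freezes})=\mathbb P\big(|\zeta|<N_\ast/N\big)+o(1).$$

*Remark.* The threshold does not depend on $D$. For equal sizes and a common principal angle $\theta\in(0,\pi/2)$, it is

$$N_\ast=\sqrt\pi\,r^{3/2}/\sin\theta .$$

For $r\ll N\ll r^{3/2}$, randomly initialized KSS does no better than guessing. In contrast, order $r$ points suffice near the truth, under the assumptions of [4].

The second condition in (G) cannot be dropped. Suppose the subspaces are orthogonal and $\nu\ge\kappa$. Then $C_k$ is block diagonal and equals $(1+\nu)Q_1+(1-\nu)Q_2+o_P(1)$. Hence $P_+^1=P_-^1=Q_1$ w.h.p., and KSS freezes.

For the second part, put $M=\min(N,r^2)$ and

$$\Lambda(u)=\sum_l\frac1{c_l+u},\qquad \bar\Lambda(u)=\int_u^\infty\Lambda(w)\frac{dw}w=\sum_l\frac{\log(1+c_l/u)}{c_l}.$$

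A summand with $c_l=0$ is read as $1/u$. Both functions decrease, and $\Lambda(u)\le\bar\Lambda(u)\le r/u$. Let $\mu_\ast$ be the unique solution of $\bar\Lambda(\mu_\ast)=M\mu_\ast$. Then $\mu_\ast\le\sqrt{r/M}$.

**Proposition 6 (Gap-Free Statistical Error).** *Under (A), there is a constant $C_0$ such that w.h.p., for each $k$ with $|\nu_k|\ge C_0\mu_\ast$,*

$$\max_i\big|x_i^\top\big(P_k^1-P(\nu_k)\big)x_i\big|\lesssim\Lambda(|\nu_k|)\Big(\mu_\ast+\frac{\log^2r}{\sqrt M}\Big).$$

*Remark.* No gap is assumed, because the tilt opens one: $h_l(\nu_k)\ge|\nu_k|$.

**Theorem 2 (Global Recovery for Every Pair).** *Assume (A) and $p_1=p_2$.*

1. *KSS succeeds with probability at least $\mathbb P(|\zeta|\ge C\sqrt r\,\mu_\ast)-o(1)$, where $C=C(\kappa)$.*
2. *If $N/r^2\to\infty$, then KSS succeeds with probability $1-o(1)$.*

*Remark.* Part 1 often needs fewer points than part 2. Suppose $\#\{l:c_l\le u\}\lesssim ru$ for all $u\ge\epsilon$. A dyadic sum gives $\bar\Lambda(\delta\epsilon)\lesssim_\delta r\log^2r$ for each fixed $\delta>0$. Thus $N\gg r^{3/2}\log^2r$ suffices. By Theorem 1, this is optimal over that class up to the logarithmic factor.

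## V. Conclusion

With enough data, randomly initialized KSS recovers two equally populated high-dimensional subspaces in three iterations. Under (G), its outcome is decided by one Gaussian variable, and the transition occurs at order $r^{3/2}$ points. The results are asymptotic in $r$ and concern noiseless subspaces of the same known dimension. We do not treat more than two subspaces. We also do not know whether $r^2$ in Theorem 2 can be lowered to $r^{3/2}$ for every pair.

## Appendix A. Explicit Update Expressions

**Proof of Proposition 1.** On the $l$th plane,

$$Q_j=\frac12\begin{pmatrix}1+c_l&\varsigma_js_l\\ \varsigma_js_l&1-c_l\end{pmatrix},\qquad H(v)=\begin{pmatrix}c_l&vs_l\\ vs_l&-c_l\end{pmatrix}.$$

Hence $H(v)^2=h_l^2I$ and $P(v)=(I+H(v)/h_l)/2$ on that plane. Taking the trace against $Q_j$ and differentiating gives (3). If $c_l=0$, then $\varsigma_j\alpha_{jl}$ jumps upward at $v=0$, so monotonicity still holds. ∎

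**Proof of Proposition 2.** Since $\mathbf 1\{y_i^0=k\}=(1+ky_i^0)/2$,

$$\mathbb E[C_k\mid\Delta]=\sum_j2p_j(1+kb_j)Q_j+kR=\beta_k\big[(1+\nu_k)Q_1+(1-\nu_k)Q_2\big]+kR .$$

Dividing $C_k$ by $\beta_k$ and subtracting $I$ does not change its leading eigenvectors. ∎

## Appendix B. Population Level Analysis

### A. Proof of Proposition 3

**Step 1: traces of $A_j$.** The law of $\Delta$ is invariant under conjugation, and the traceless symmetric matrices form an irreducible representation of $O(D)$. Also $\mathbb E\|\Delta\|_F^2=2r(1-r/D)$. Therefore, for symmetric $X$,

$$\mathbb E\langle X,\Delta\rangle^2=\sigma^2\Big(\|X\|_F^2-\frac{(\operatorname{tr}X)^2}D\Big),\qquad \sigma^2=\frac{4r(D-r)}{D(D-1)(D+2)}\asymp\frac r{D^2}.$$

Summing over an orthonormal basis of the symmetric matrices on $\mathcal S_j$ gives

$$\mathbb E\|A_j\|_F^2=\sigma^2\big(r(r+1)/2-r/D\big).$$

By (T1), $\|A_j\|\lesssim r/D$ w.h.p. Apply the variance bound in (T1) to $\operatorname{tr}A_j^q$, whose gradient in $P_\pm^0$ is $\pm qU_jA_j^{q-1}U_j^\top$. For fixed $q$, this gives

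$$\operatorname{Var}(\operatorname{tr}A_j^q)\lesssim(r/D)^{2q}. \tag{8}$$

Odd traces have mean zero, since $\Delta$ and $-\Delta$ have the same law. Thus $\|A_j\|_F=(1+o_P(1))\sigma r/\sqrt2$, and $\hat A=A_j/\|A_j\|_F$ satisfies

$$\|\hat A\|\lesssim\epsilon\ \text{ w.h.p.},\qquad \operatorname{tr}\hat A=O_P(\epsilon),\qquad \operatorname{tr}\hat A^3=O_P(\epsilon^3). \tag{9}$$

**Step 2: the bias $b_j$.** In the definitions of $b_j$ and $R_j$ we may replace $g$ by a standard Gaussian vector $\tilde g$. Indeed, its radius is independent of its direction and has second moment $r$.

Work in an eigenbasis of $\hat A$, with eigenvalues $a_l$, and let $\Xi=\sum_la_l\tilde g_l^2$. Then $\mathbb Ee^{iu\Xi/2}=e^{i\vartheta(u)}/\Upsilon(u)$, where

$$\vartheta(u)=\frac12\sum_l\arctan(a_lu),\qquad \Upsilon(u)=\prod_l(1+a_l^2u^2)^{1/4}.$$

Fourier inversion, in the form used by Imhof [10], gives

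$$b_j=\frac2\pi\int_0^\infty\frac{\sin\vartheta(u)}{u\,\Upsilon(u)}\,du .$$

When $\|\hat A\|\le1/4$, concavity of the logarithm gives $\Upsilon(u)\ge(1+u^2/16)^4$. Also $\Upsilon(u)\to e^{u^2/4}$ in probability. By (9) and $|\arctan x-x+x^3/3|\le|x|^5/5$,

$$\big|\sin\vartheta(u)-\tfrac u2\operatorname{tr}\hat A\big|\le O_P(\epsilon^3)(u^3+u^5)\qquad(u\ge0).$$

Dominated convergence now yields

$$b_j=\pi^{-1/2}\operatorname{tr}\hat A+o_P(\epsilon). \tag{10}$$

**Step 3: the matrix $R_j$.** The same domination shows that the density $\varphi$ of $\Xi$ converges uniformly to the $\mathcal N(0,2)$ density, in probability. Sign symmetry makes $R_j$ diagonal in the chosen basis.

Weighting by $\tilde g_l^2$ turns a $\chi_1^2$ variable into a $\chi_3^2$ variable. So, with an independent $\chi\sim\chi_2^2$,

$$(R_j)_{ll}=\mathbb E\big[\operatorname{sgn}(\Xi+a_l\chi)-\operatorname{sgn}\Xi\big]=2\,\mathbb E\int_{-a_l\chi}^0\varphi=\Big(\frac2{\sqrt\pi}+o_P(1)\Big)a_l,$$

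uniformly in $l$. This proves the claims about $R_j$, with $\lambda=2\sqrt2/(\sqrt\pi\,\sigma r)$.

**Step 4: normality.** We use the eigenfunction argument of Meckes [11]. Let $W=\langle Z,P\rangle$ for a Haar projection $P$. Then $w:=\mathbb EW^2=\sigma^2\|Z\|_F^2/2\asymp r^2/D^2$.

Let $\partial_{ab}$ denote differentiation along rotations of the $(a,b)$ coordinate plane. The function $W$ is a sum of harmonic quadratics in the columns of a Haar matrix, so $\sum_{a<b}\partial_{ab}^2W=-2DW$. Put

$$\Gamma=\sum_{a<b}(\partial_{ab}W)^2=4\operatorname{tr}(PZ^2-PZPZ).$$

Integration by parts gives $\mathbb E\Gamma=2Dw\asymp r^2/D$. By (T1), $\operatorname{Var}\Gamma\lesssim D^{-1}\mathbb E\|PZ\|_F^2\lesssim r^2/D^2$. Another integration by parts shows that $\phi(u)=\mathbb Ee^{iuW/\sqrt w}$ satisfies

$$\phi'(u)=-u\,\mathbb E\Big[\frac\Gamma{2Dw}e^{iuW/\sqrt w}\Big]=-u\phi(u)+O(|u|/r).$$

Hence $W/\sqrt w\Rightarrow\mathcal N(0,1)$. Finally, $\operatorname{tr}A_1-\operatorname{tr}A_2$ is the difference of two independent copies of $W$, and $\|Z\|_F^2=2\sum_ls_l^2$. Together with (10), this gives (5). ∎

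### B. Proof of Proposition 4

As a function of $P_\pm^0$, the quantity $\Phi(S+\tau Z+Y)$ is Lipschitz. Its gradient has the form $\pm\lambda\sum_jU_jX_jU_j^\top$ with $\|X_j\|\le1$. By (T1), its variance is $\lesssim\lambda^2r^2/D^2\asymp1/r$. Since $Y$ and $-Y$ have the same law, the first claim follows.

Put $\tau=\delta\epsilon$, and suppose that (6) fails. Along a subsequence, there is then a deterministic $\psi\to0$ such that w.h.p.

$$\mathcal D:=\Phi(S+Y+\tau Z)+\Phi(S+Y-\tau Z)-2\Phi(S+Y)\le\psi\sqrt r. \tag{11}$$

Set $L=\min(\psi^{-1/4},\log r)$, so $L\to\infty$. Let $\Pi$ project onto the $d$ planes with $c_l\le L\epsilon$. Eventually $d\ge\gamma r$. Let $P=\operatorname{Top}_r(S+Y)$. We work on the event $\|Y\|\lesssim\epsilon$, and constants may depend on $\delta$.

**Step 1: the small cosines are negligible.** We use a trial rotation, an idea familiar from Bogoliubov's inequality in statistical mechanics. Let $X=\Pi X\Pi$ be antisymmetric, and put $P_u=e^{uX}Pe^{-uX}$. For symmetric $T$,

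$$\Big|\frac{d^2}{du^2}\langle T,P_u\rangle\Big|\le\big\|[[T,X],X]\big\|_\ast\le4\|T\Pi\|\,\|X\|_F^2 .$$

For $T=S+Y\pm\tau Z$ we have $\|T\Pi\|\le b:=CL\epsilon$. Testing these two matrices with $P_1$ and $P_{-1}$ gives

$$\mathcal D\ge2\tau\langle X,[Z,P]\rangle-4b\|X\|_F^2 .$$

Choose $X=\frac\tau{4b}\Pi[Z,P]\Pi$. Then (11) implies $\|\Pi[Z,P]\Pi\|_F^2\lesssim L\psi r$.

Let $X_0$ have blocks $\frac{c_l}{2s_l}\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ on the planes of $\Pi$, and let it vanish elsewhere. Then $\Pi S=[Z,X_0]$ and $\|X_0\|_F\lesssim L$. Consequently,

$$|\langle\Pi S,P\rangle|=|\operatorname{tr}(X_0[P,Z])|\lesssim L^{3/2}\psi^{1/2}\sqrt r=o(\sqrt r). \tag{12}$$

**Step 2: reduction to two blocks.** Let $Y_j$ be the $d\times d$ principal submatrix of $\lambda A_j$ indexed by these planes. Let $\Psi(\tau)$ be the sum of the $d$ largest eigenvalues of $(Y_1+\tau I)\oplus(Y_2-\tau I)$.

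The vectors $(e_l+\varsigma_jf_l)/\sqrt2$ form an orthonormal basis of the range of $\Pi$. They are within $O(L\epsilon)=o(1)$ of the corresponding principal vectors. In this basis, $\Pi S$ has zero diagonal blocks, and in operator norm

$$\Pi Y\Pi=Y_1\oplus Y_2+o(\epsilon),\qquad \Pi Z=I\oplus(-I)+o(1).$$

On the remaining planes, let $\Pi_e$ and $\Pi_f$ project onto the spans of the $e_l$ and the $f_l$. Note that $\langle Z,\Pi_e\rangle=0$. Testing with $\Pi_e$ plus a block-diagonal maximizer for $\Psi(\pm\tau)$ gives

$$\Phi(S+Y\pm\tau Z)\ge\langle S+Y,\Pi_e\rangle+\Psi(\pm\tau)-o(\sqrt r). \tag{13}$$

For an upper bound at zero tilt, put $q=\operatorname{tr}\Pi_e(I-P)+\operatorname{tr}\Pi_fP$. Because $P$ is a rank-$r$ projection,

$$\langle S-\Pi S,P\rangle\le\langle S,\Pi_e\rangle-L\epsilon q,\qquad \|P-\Pi_e-\Pi P\Pi\|_F^2\le2q,\qquad |\operatorname{tr}\Pi P-d|\le q .$$

The last inequality and $0\preceq\Pi P\Pi\preceq\Pi$ give $\langle Y,\Pi P\Pi\rangle\le\Psi(0)+q\|Y\|+o(\sqrt r)$. Combining these bounds with (12),

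$$\Phi(S+Y)\le\langle S+Y,\Pi_e\rangle+\Psi(0)+o(\sqrt r)+\Big[\sqrt{2q}\,\|Y\|_F-(L\epsilon-\|Y\|)q\Big].$$

Since $\|Y\|_F\lesssim1$, the bracket is at most $C\sqrt r/L$. With (11) and (13), we obtain

$$\Psi(\tau)+\Psi(-\tau)-2\Psi(0)\le o_P(\sqrt r). \tag{14}$$

**Step 3: the blocks have no gap at zero.** Write $Y_j/\epsilon=T_+-T_-$, where $T_\pm$ is the corresponding compression of $\lambda P_\pm^0/\epsilon$. These two matrices are independent and conjugation invariant. Their common law does not depend on $j$, and their norms are bounded w.h.p. and in every $L^q$.

As in (8), their normalized moments have vanishing variance. Along a further subsequence, their spectral distributions therefore converge in probability to a deterministic, compactly supported law $\rho$.

By (T5), the spectral distribution of $Y_j/\epsilon$ converges to the symmetric law $\rho'=\rho\boxplus\check\rho$, where $\check\rho$ is the reflection of $\rho$. The limiting spectrum of the direct sum defining $\Psi(\pm\tau)$ is then also symmetric. It follows that

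$$\frac{\Psi(\tau)+\Psi(-\tau)-2\Psi(0)}{d\epsilon}\longrightarrow2\int(\delta-|x|)_+\,d\rho'(x) \tag{15}$$

in probability.

We claim that $0\in\operatorname{supp}\rho'$. Use the subordination functions of (T5). Uniqueness and reflection give $\omega_2(i\eta)=-\overline{\omega_1(i\eta)}$. With $a=\operatorname{Im}\omega_1(i\eta)$, we get $\mathcal F_{\rho'}(i\eta)=i(2a-\eta)$ and

$$2a-\eta\le a+\operatorname{Var}(\rho)/a .$$

Thus $\mathcal F_{\rho'}(i\eta)$ stays bounded as $\eta\downarrow0$. If the symmetric law $\rho'$ had a gap at zero, its Cauchy transform at $i\eta$ would tend to zero, and $\mathcal F_{\rho'}(i\eta)$ would diverge. This proves the claim.

The limit in (15) is therefore positive. Since $d\epsilon\ge\gamma\sqrt r$, this contradicts (14). ∎

## Appendix C. Finite-Sample Level Analysis

### A. Weighted Perturbation Bounds

We weight each direction by its distance from the spectral cut, in the spirit of relative perturbation theory [12]. Let $K_u$ act as $(c_l+u)^{-1/2}$ on the $l$th plane, and write $u_k=|\nu_k|$.

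By Proposition 3, $\nu_k=\nu+k\mu+O_P(1/r)$, and $\xi$ falls in any deterministic interval of vanishing length with probability $o(1)$. Hence $u_k\ge r^{-3/4}$ w.h.p. Also $\beta_k=1+O_P(\epsilon)$.

**Lemma C.1 (Weighted Norms).** *W.h.p., for all $u\ge r^{-3/4}$, all $i$ and both $k$,*

$$\|K_ux_i\|^2\lesssim\Lambda(u),\qquad \|K_uF_kK_u\|^2\lesssim\frac{\Lambda(u)}{Nu},\qquad \|K_uRK_u\|^2\lesssim\frac{\Lambda(u)}{r^2u}.$$

*In particular, $\|F_k\|\lesssim\sqrt{r/N}$. Moreover, all entries of $R_j$ in the principal basis are $O(\log r/r)$.*

*Proof.* The bounds for $u\ge1$ follow from those at $u=1$, since $\Lambda(u)\asymp r/u$ there. By monotonicity, it suffices to treat $O(\log r)$ dyadic values $u\le1$.

Fix such a value, and set $s=u\Lambda(u)$. Then $r^{1/4}\lesssim s\le r$. We have $K_uU_j=U_jD_u$ for a diagonal matrix $D_u$ with $\|D_u\|^2\le1/u$ and $\|D_u\|_F^2=\Lambda(u)$. By (T2), the first bound fails with probability at most $2Ne^{-cs}$.

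For the second bound, condition on $\Delta$. Within each subspace, the vectors $\mathbf 1\{y_i^0=k\}g_i$ are i.i.d., symmetric and sub-Gaussian. Their covariance $((1+kb_j)I+kR_j)/2$ lies between $I/4$ and $I$ w.h.p. Apply (T3) to their images under $D_u$, with deviation parameter $s$.

For the third bound, condition on the spectrum of $A_j$. Conjugation invariance lets us write $R_j=O\tilde RO^\top$, with $O$ Haar on $SO(r)$, $\operatorname{tr}\tilde R=0$, and $\|\tilde R\|\lesssim\epsilon$ w.h.p. By (T1), $v^\top R_jv'$ is centered and has sub-Gaussian norm $\lesssim\|v\|\|v'\|/r$. This gives the entrywise bound.

It also shows that, on the image of the unit ball under $D_u$, the process $v^\top R_jv$ has increments of sub-Gaussian norm $\lesssim r^{-1}u^{-1/2}\|v-v'\|$. That set has Gaussian width at most $\sqrt{\Lambda(u)}$ and radius at most $u^{-1/2}$. Apply (T4) with parameter $s$, and take a union bound. ∎

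Let $G=G(v,\eta)=(H(v)-i\eta)^{-1}$, and define

$$L_q^v(E)=\frac{(-1)^q}{2\pi}\int_{\mathbb R}G(EG)^q\,d\eta .$$

In an eigenbasis of $H(v)$, the map $L_1^v$ divides each entry joining the eigenvalues $h_l$ and $-h_m$ by $h_l+h_m$. It sets all other entries to zero. In particular, it is self-adjoint for the trace inner product.

**Lemma C.2 (Expansion).** *Let $0<|v|<1$, let $E$ be symmetric, and put $\varrho(u)=\|K_uEK_u\|$. For each $q\ge1$,*

$$|x^\top L_q^v(E)x|\le3^{q+1}\int_{|v|}^\infty\|K_ux\|^2\varrho(u)^q\,du. \tag{16}$$

*If $\varrho(|v|)\le1/6$, then $\operatorname{Top}_r(H(v)+E)=P(v)+\sum_{q\ge1}L_q^v(E)$. In that case, the sum of the terms of order at least $q$ obeys (16) with an extra factor two.*

*Proof.* Put $u=|v|+|\eta|$. Since $(h_l^2+\eta^2)^{1/2}\ge\max(c_l,|v|,|\eta|)$, we can write $G=K_u\tilde GK_u$ with $\|\tilde G\|\le3$. This gives (16).

The function $\varrho$ is nonincreasing. So if $\varrho(|v|)\le1/6$, the Neumann series for $(H(v)+tE-i\eta)^{-1}$ converges with ratio at most $1/2$, for all real $\eta$ and all $t\in[0,1]$. Taking $\eta=0$ shows that $H(v)+E$ has exactly $r$ positive eigenvalues. Now integrate the series, using

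$$\operatorname{sgn}x=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{d\eta}{x-i\eta}.\qquad∎$$

Let $F_k^{(i)}$ denote $F_k$ with its $i$th centered summand removed. Then $\|F_k-F_k^{(i)}\|\le4r/N$, and $F_k^{(i)}$ is independent of $x_i$ given $\Delta$.

**Lemma C.3 (First-Order Term).** *W.h.p., for all $i$ and $k$, with $L_1=L_1^{\nu_k}$,*

$$x_i^\top L_1(E_k)x_i=\frac{4\,\mathbf 1\{y_i^0=k\}}{\beta_kN}\,x_i^\top L_1(x_ix_i^\top)x_i+O\Big(\frac{\Lambda(u_k)\log^2r}{\sqrt M}\Big).$$

*Proof.* Put $T=L_1(x_ix_i^\top)$, so that $x_i^\top L_1(F_k)x_i=\langle F_k,T\rangle$. We have

$$\|T\|_\ast\le\frac1{2\pi}\int\|Gx_i\|^2d\eta=\tfrac12x_i^\top|H(\nu_k)|^{-1}x_i\le\|K_{u_k}x_i\|^2\lesssim\Lambda(u_k).$$

The $i$th summand of $F_k$ gives the displayed main term, up to a centering error of at most $4\|T\|_\ast/N$. Given $\Delta$ and $x_i$, the variables $\mathbf 1\{y_{i'}^0=k\}x_{i'}^\top Tx_{i'}$ for $i'\ne i$ are independent, with sub-exponential norm $\lesssim\|T\|_\ast$. Bernstein's inequality gives $|\langle F_k^{(i)},T\rangle|\lesssim\|T\|_\ast\sqrt{\log r/N}$, except with probability $N^{-2}$.

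It remains to treat $R$. Each eigenvector of $H(\nu_k)$ lies in one principal plane. By Lemma C.1, the entries of $L_1(R)$ in that basis are therefore $\lesssim(\log r/r)\,(h_l(\nu_k)h_m(\nu_k))^{-1/2}$. Since $Q_j$ is block diagonal,

$$\|L_1(R)\|_F+|\langle Q_j,L_1(R)\rangle|\lesssim\Lambda(u_k)\log r/r .$$

The matrix $L_1(R)$ is independent of the data. So (T2) gives $\max_i|x_i^\top L_1(R)x_i|\lesssim\Lambda(u_k)\log^2r/r$ w.h.p. ∎

### B. Proof of Proposition 5

Call a term *negligible* if it is $o_P(\sqrt r+r^2/N)$ uniformly in $i$. Under (G), w.h.p. $\|K_u\|^2\lesssim(1+u)^{-1}$ for all $u\ge u_k$, and $\|E_k\|\lesssim\sqrt{r/M}=o(1)$. Thus Lemma C.2 applies. The terms of order three and higher contribute $O(r(r/M)^{3/2})$, which is negligible.

For $v$ near $\nu$, we have $\|G\|\lesssim(1+|\eta|)^{-1}$ and $\|\partial_vG\|\le\|G\|^2$. Hence, for $q=1,2$,

$$\|L_q^v(E)\|\lesssim\|E\|^q,\qquad \|L_q^v(E)-L_q^\nu(E)\|\lesssim|v-\nu|\,\|E\|^q. \tag{17}$$

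**Order zero.** By (3), Taylor's theorem and (T2),

$$x_i^\top\big(P(\nu_+)-P(\nu_-)\big)x_i=2\mu\sum_lg_{il}^2\,\alpha_{jl}'(\nu)+O_P(1)=\varsigma_j(1-\varsigma_j\nu)B\mu+o_P(\sqrt r).$$

**Order one.** The error in Lemma C.3 is $O((r/\sqrt N+1)\log^2r)$. It is negligible because $\sqrt r+r^2/N\ge2r^{5/4}/\sqrt N$. By (17), we may replace $\nu_k$ by $\nu$ and $\beta_k$ by one in the main term. Now

$$x_i^\top L_1^\nu(x_ix_i^\top)x_i=2\sum_{l,m}\frac{\alpha_{jl}(1-\alpha_{jm})}{h_l+h_m}\,g_{il}^2g_{im}^2 .$$

This function of $g_i$ has mean $2J_j+O(r)$ and Lipschitz constant $O(r^{3/2})$. By (T1), it equals $2J_j+o_P(r^2)$ uniformly in $i$. Order one therefore contributes $8J_jy_i^0/N$, up to a negligible term.

**Order two.** We show that the two clusters contribute equally. Define the symmetric bilinear form

$$\mathcal Q_j(E,E')=\frac1{2\pi}\int\operatorname{tr}(Q_jGEGE'G)\,d\eta,\qquad G=G(\nu,\eta).$$

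It satisfies $|\mathcal Q_j(E,E')|\lesssim\|E\|_F\|E'\|_F$. Starting from $x_i^\top L_2^{\nu_k}(E_k)x_i$, make three replacements.

1. Replace $(\nu_k,E_k)$ by $(\nu,F_k)$. Since $\|E_k-F_k\|=O_P(\epsilon)$, the cost is $O_P(r\epsilon\sqrt{r/M})$.
2. Replace $F_k$ by $F_k^{(i)}$. The cost is $O_P(r(r/N)^{3/2})$.
3. Use (T2), conditionally on $F_k^{(i)}$, to replace $x_ix_i^\top$ by $Q_j$. The cost is $O_P(r^{3/2}\log r/N)$. Then restore the $i$th summand, at the cost in item 2.

Each cost is negligible, and the result is $\mathcal Q_j(F_k,F_k)$. Put

$$X_i=x_ix_i^\top-Q_{z_i},\qquad X_i'=y_i^0x_ix_i^\top-\mathbb E[y_i^0x_ix_i^\top\mid\Delta].$$

Then

$$\mathcal Q_j(F_+,F_+)-\mathcal Q_j(F_-,F_-)=\frac{16}{N^2}\sum_{i,i'}\mathcal Q_j(X_i,X_{i'}').$$

Given $\Delta$, the off-diagonal terms are centered, and terms from distinct unordered pairs are uncorrelated. By (T2), each has second moment $\lesssim\mathbb E\|X_{i'}'\|_F^2\lesssim r^2$. Together they contribute $O_P(r/N)$.

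A diagonal term equals $y_i^0\mathcal Q_j(x_ix_i^\top,x_ix_i^\top)+O(r^{3/2})$. By (T1), $\mathcal Q_j(x_ix_i^\top,x_ix_i^\top)$ is within $O(r^{3/2})$ in $L^2$ of its mean. That mean is $O(r^2)$ and depends on $i$ only through $z_i$. Within each subspace, the initial labels sum to $o_P(N)$. The diagonal therefore contributes $o_P(r^2/N)$, and (7) follows. ∎

### C. Proof of Theorem 1

**The two thresholds.** Using $1-h_l^2=(1-\nu^2)s_l^2$, rewrite (3) as

$$\alpha_{jl}=\frac{(1+h_l)(h_l+\varsigma_j\nu)}{2h_l(1+\varsigma_j\nu)},\qquad 1-\alpha_{jl}=\frac{(1-h_l)(h_l-\varsigma_j\nu)}{2h_l(1+\varsigma_j\nu)}.$$

Their product is $c_l^2s_l^2(1-\varsigma_j\nu)^2/(4h_l^2)$. By (G), both $\sum_l\alpha_{jl}$ and $\sum_l(1-\alpha_{jl})$ are therefore of order $r$. Hence $J_j\asymp r^2$, $B\asymp r$ and $N_j\asymp r^{3/2}$.

Symmetrizing the sum for $J_j$ in $l$ and $m$ gives

$$\frac{J_j}{1-\varsigma_j\nu}=\frac1{(1-\nu^2)(1+\varsigma_j\nu)}\sum_{l,m}\frac{(1-h_lh_m)(h_lh_m-\nu^2)-\varsigma_j\nu(h_l-h_m)^2}{4h_lh_m(h_l+h_m)}.$$

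Since $\nu\ge0$, this shows that $N_1\le N_2$.

By (5) and (7), the margin of a point in $\mathcal S_j$ is

$$\frac{8J_j}{N_j}\Big[\varsigma_j\xi+y_i^0\frac{N_j}N+o_P\Big(1+\frac{N_j}N\Big)\Big].$$

The limit law of $\xi$ is continuous, so w.h.p. the error changes none of these signs. By symmetry, suppose that $\xi>0$.

**Case $\xi<N_1/N$.** Every margin has sign $y_i^0$. Thus $y^1=y^0$, and KSS freezes.

**Case $\xi>N_2/N$.** Every margin has sign $\varsigma_j$. Thus $y^1$ is the true partition, and so is $y^2$.

**Case $N_1/N<\xi<N_2/N$.** All points of $\mathcal S_1$ receive the label $+$, and no point of $\mathcal S_2$ moves. The negative cluster consists of about half the points of $\mathcal S_2$, so $P_-^2=Q_2$.

By (T3) and Proposition 3, the scatter matrix of the positive cluster, divided by $N$, is $p_1Q_1+p_2Q_2/2+o_P(1)$. Put $v=(2p_1-p_2)/(2p_1+p_2)$. Then $v\ge1/3$, so $H(v)$ has an eigengap of at least $2/3$. Hence $\|P_+^2-P(v)\|=o_P(1)$.

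Proposition 1 gives $\alpha_{2l}(v)\le(1+c_l)/2\le\alpha_{1l}(v)$. It follows that $\alpha_{1l}(v)-c_l^2\ge s_l^2/2$ and $1-\alpha_{2l}(v)\ge s_l^2/4$. Therefore

$$\varsigma_{z_i}\,x_i^\top(P_+^2-P_-^2)x_i\ge\tfrac14\sum_ls_l^2g_{il}^2-o_P(r).$$

By (T2), this is positive for all $i$ w.h.p., so KSS succeeds.

Finally, $y^0$ is not the true partition w.h.p., so success and freezing exclude each other. Uniform convergence of the distribution function of $\xi$ completes the proof. ∎

### D. Proof of Proposition 6

By Lemma C.1, $\varrho(u)^2\lesssim\Lambda(u)/(Mu)$ for $E=E_k$. If $u_k\ge C_0\mu_\ast$, then $\varrho(u_k)^2\lesssim\mu_\ast/u_k\le1/C_0$. So Lemma C.2 applies when $C_0$ is large. The terms of order at least two contribute at most a constant times

$$\int_{u_k}^\infty\frac{\Lambda(u)^2}{Mu}\,du\le\frac{\Lambda(u_k)\bar\Lambda(u_k)}M\le\Lambda(u_k)\mu_\ast .$$

By (16), the main term of Lemma C.3 is at most a constant times

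$$\frac1N\int_{u_k}^\infty\Lambda(u)^2\,du\le\frac{r\bar\Lambda(u_k)}M\le r\mu_\ast\le2\Lambda(u_k)\mu_\ast .$$

Adding the error term of Lemma C.3 proves the claim. ∎

### E. Proof of Theorem 2

**Part 1.** By symmetry, suppose that $\mu>0$, and set $u=\mu/2$. W.h.p. $u\ge r^{-3/4}$, $\nu_+\ge u$ and $\nu_-\le-u$. By Proposition 1,

$$\varsigma_{z_i}\,x_i^\top\big(P(\nu_+)-P(\nu_-)\big)x_i\ge\sum_lw_lg_{il}^2,\qquad w_l=\frac{us_l^2}{h_l(u)}\in[0,1].$$

Assumption (A) gives

$$\sum_l\frac{c_l^2}{h_l(u)}\le r\le\frac1\kappa\sum_l\frac{s_l^2}{h_l(u)}.$$

Hence $\sum_lw_l\gtrsim u\Lambda(u)\gtrsim r^{1/4}$. The weights are independent of the data. So (T2) shows that w.h.p. $\sum_lw_lg_{il}^2\gtrsim u\Lambda(u)$ for every $i$.

Suppose now that $u\ge C_1\mu_\ast$, with $C_1\ge\max(C_0,1)$. Then

$$u^2M\ge u\bar\Lambda(\mu_\ast)\ge ur/2\gtrsim r^{1/4},$$

so $\log^2r/\sqrt M=o(u)$. By Proposition 6, replacing $P(\nu_k)$ by $P_k^1$ changes each margin by $\lesssim(C_1^{-1}+o(1))\,u\Lambda(u)$. For large $C_1$, the partition $y^1$ is therefore correct. Equation (5) gives the stated probability.

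**Part 2.** Here $M=r^2$. Every subsequence has a further subsequence of one of the following two types, so it suffices to treat both.

*Type I: for every fixed $L$, only $o(r)$ cosines are at most $L\epsilon$.* The function $c\mapsto\log(1+c/u)/c$ decreases. So, for fixed $\delta$ and $L$,

$$\bar\Lambda(\delta\epsilon)\le\frac{o(r)}{\delta\epsilon}+\frac{r\log(1+L/\delta)}{L\epsilon}.$$

Letting $L\to\infty$ gives $\bar\Lambda(\delta\epsilon)=o(r^{3/2})$, whereas $M\delta\epsilon=\delta r^{3/2}$. Thus $\mu_\ast=o(\epsilon)$, and part 1 applies.

*Type II: the hypothesis of (6) holds.* Fix $\delta>0$ and put $\tau=\delta\epsilon$. We prove success on the event $\mu\ge\tau$, up to probability $o(1)$. The event $\mu\le-\tau$ is symmetric. By (5), letting $\delta\downarrow0$ then finishes the proof.

**Stage 1: the fitted subspaces separate.** Since $N\gg r^2$, we have $\|F_k\|=o_P(\epsilon)$. By Propositions 2 and 3, $P_k^1$ is the leading projection of a matrix within $o_P(\epsilon)$ of $S+k(\mu Z+Y)$. Hence

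$$\langle S+k(\mu Z+Y),P_k^1\rangle\ge\Phi\big(S+k(\mu Z+Y)\big)-o_P(\sqrt r).$$

Subtract the inequality $\langle S+kY,P_k^1\rangle\le\Phi(S+kY)$ and divide by $\mu$. Convexity of $\Phi$ gives

$$k\langle Z,P_k^1\rangle\ge\frac{\Phi(S+k\tau Z+kY)-\Phi(S+kY)}\tau-o_P(r).$$

Sum over $k$ and apply Proposition 4. With $\Delta^1=P_+^1-P_-^1$, we obtain $\langle Z,\Delta^1\rangle\ge3ar$ for some constant $a>0$.

Each $P_k^1$ is also the leading projection of a matrix within $O_P(\epsilon)$ of $S$. Therefore $\langle S,P_k^1\rangle=\Phi(S)-O_P(\sqrt r)$, and $\langle S,\Delta^1\rangle=O_P(\sqrt r)$. Since $2Q_j=I+S+\varsigma_jZ$ and $\operatorname{tr}\Delta^1=0$,

$$\varsigma_j\langle Q_j,\Delta^1\rangle\ge ar,\qquad j=1,2. \tag{18}$$

**Stage 2: almost all labels are correct.** Let $n=N/2$. Symmetrization, the contraction inequality [16] and (T2) give

$$\mathbb E\sup_{\|X\|_F\le1}\frac1n\sum_{i:\,z_i=j}\big|g_i^\top Xg_i-\operatorname{tr}X\big|\le\sqrt2+\frac{4r}{\sqrt n}=O(1).$$

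Apply this to the data-dependent matrix $X=U_j^\top\Delta^1U_j$, whose Frobenius norm is at most $\sqrt r$. By (18), a misclassified point has $|g_i^\top Xg_i-\operatorname{tr}X|\ge ar$. So $y^1$ has $O_P(N/\sqrt r)$ errors.

**Stage 3: exact recovery.** This local step parallels the analysis in [4]. By (T3) and a union bound over subsets, w.h.p.

$$\max_{|\mathcal B|\le m}\Big\|\sum_{i\in\mathcal B}x_ix_i^\top\Big\|\lesssim r+m\log(eN/m)=o(N),\qquad m=\lceil Nr^{-1/3}\rceil .$$

The scatter matrices of the two clusters, divided by $n$, are thus $Q_1+o_P(1)$ and $Q_2+o_P(1)$. Hence $\|P_+^2-P_-^2-Z\|=o_P(1)$, and

$$\varsigma_{z_i}\,x_i^\top(P_+^2-P_-^2)x_i=\sum_ls_l^2g_{il}^2-o_P(r).$$

By (T2), this is positive for all $i$ w.h.p. ∎

## Appendix D. Published Tools Used in the Proofs

Here $g$ is uniform on the sphere of radius $\sqrt r$, and constants are absolute unless stated otherwise.

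**(T1) Concentration on spheres and rotation groups** [13, Ch. 5]. A 1-Lipschitz function of $g$ deviates from its mean with sub-Gaussian norm $O(1)$. For $O$ Haar on $SO(n)$ with the Frobenius metric, that norm is $O(n^{-1/2})$, and $\operatorname{Var}f(O)\lesssim n^{-1}\mathbb E\|\nabla f\|^2$.

We use two consequences for a Haar rank-$r$ projection $P$ in $\mathbb R^D$. First, the chain rule gives

$$\operatorname{Var}f(P)\lesssim D^{-1}\,\mathbb E\|P\,\nabla f(P)\|_F^2 ,$$

and this inequality tensorizes over independent projections. Second, for a fixed orthonormal $D\times r$ frame $U$, a net argument gives $\mathbb P(\|PU\|>C\sqrt{r/D}+t)\le2e^{-cDt^2}$. Thus $\|U^\top PU\|\lesssim r/D$ w.h.p. and in each fixed $L^q$.

**(T2) Hanson–Wright inequality on the sphere** [14]. For a fixed matrix $X$, we have $\operatorname{Var}(g^\top Xg)\le2\|X\|_F^2$ and

$$\mathbb P\big(|g^\top Xg-\operatorname{tr}X|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|X\|_F^2},\frac t{\|X\|}\Big\}\Big).$$

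**(T3) Sample covariances** [15, Thm. 9]. Consider $n$ i.i.d. centered vectors with covariance $\Sigma$. Suppose that each linear functional has sub-Gaussian norm at most a constant times its standard deviation. For $s\ge1$, with probability at least $1-e^{-s}$,

$$\|\hat\Sigma-\Sigma\|\lesssim\sqrt{\frac{\|\Sigma\|(\operatorname{tr}\Sigma+s\|\Sigma\|)}n}+\frac{\operatorname{tr}\Sigma+s\|\Sigma\|}n .$$

**(T4) Talagrand's comparison inequality** [16, §8.6]. Let $(X_v)_{v\in T}$ be a process with $0\in T$, $X_0=0$ and $\|X_v-X_{v'}\|_{\psi_2}\le a\|v-v'\|$. With probability at least $1-2e^{-s}$,

$$\sup_{v\in T}|X_v|\lesssim a\Big(w(T)+\sqrt s\,\sup_{v\in T}\|v\|\Big),$$

where $w(T)$ is the Gaussian width.

**(T5) Free convolution** [17], [18]. Take two independent, orthogonally invariant symmetric matrices whose norms are bounded w.h.p. If their spectral distributions converge in probability to deterministic laws $\rho_1,\rho_2$, then that of their sum converges to $\rho_1\boxplus\rho_2$.

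Write $\mathcal F_\rho(z)=(\int(z-x)^{-1}d\rho(x))^{-1}$. There are unique analytic self-maps $\omega_1,\omega_2$ of the upper half-plane such that $\omega_j(i\eta)/(i\eta)\to1$ as $\eta\to\infty$ and

$$\mathcal F_{\rho_1\boxplus\rho_2}(z)=\mathcal F_{\rho_1}(\omega_1(z))=\mathcal F_{\rho_2}(\omega_2(z))=\omega_1(z)+\omega_2(z)-z .$$

The Nevanlinna representation gives $\operatorname{Im}\mathcal F_\rho(z)\le\operatorname{Im}z+\operatorname{Var}(\rho)/\operatorname{Im}z$.
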